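# The Price of Unstable Modes in Learning Higher-Order Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a stochastic linear differential equation of order $p$, with at most $m$ unstable modes, can be identified from one trajectory of length $T$. At signal-to-noise ratio $\kappa\ge1$, and after a polynomial burn-in time, the minimax squared relative error is of order $K(p,m)/(T\kappa^2)$ whenever this quantity is below one. The factor $K$ is explicit and sharp up to absolute constants for all $p$ and $m$. It equals one for stable and marginally stable systems of every order, is of order $(4p)^m/m!$ for $m\le\sqrt p$, and saturates at $e^{4Gp/\pi}/\sqrt p\approx 3.21^p/\sqrt p$, where $G$ is Catalan's constant. The lower bound holds for all estimators and allows feedback inputs. The main tool is a sharp inequality for the growth of the coefficients of a polynomial when its unstable roots are reflected.

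## I. Introduction

Many physical systems obey a differential equation of high order, in which the input and the disturbance act only on the highest derivative. Such a system is controllable whatever its coefficients are. When the coefficients must be learned from one trajectory, it is natural to ask whether instability makes the task harder, and by how much.

In discrete time, finite-time guarantees are available for stable, marginally stable and regular explosive systems [2]–[4], together with change-of-measure lower bounds [5]. The closest lower bound to ours is that of Tsiamis and Pappas [6]. They show that weakly coupled, under-actuated systems can require a number of samples exponential in the dimension. Their systems are non-explosive, and their upper and lower exponents do not match.

In continuous time, there is an asymptotic theory for stationary higher-order equations [7], and a lower bound of order $T^{-1/2}$ [8]. Our starting point is the work of Sadeghi Hafshejani and Shirani Faradonbeh [1]. For a white-noise input of magnitude $\kappa$, they bound the squared error by $p\log T/(T\kappa^2)$, $p^2\log T/(T\kappa^2)$ and $p/\kappa^2$ for stable, marginally stable and unstable systems, respectively. Thus instability affects the dependence on time but not on dimension. They assume an input matrix of full row rank, regard its relaxation to controllability as a technical matter, and propose higher-order equations as an extension. Their later paper [9] studies controllable systems, including a third-order equation, numerically.

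We establish how far these guarantees can be carried for scalar higher-order equations. The roles of time and dimension turn out to be reversed. The rate $1/(T\kappa^2)$ is attainable in all three regimes. Marginal stability costs nothing in this rate, whatever the Jordan structure. On the other hand, each of the first few unstable modes costs a factor of order $p$, and the worst case is exponential even for an orthogonal open-loop matrix. To our knowledge, no earlier result determines the minimax identification error as a function of the number of unstable modes.

There are two difficulties. First, the state of an unstable system grows exponentially, so a generic perturbation of the dynamics is detected almost immediately. A lower bound needs perturbations that stay hidden under every feedback law. Second, the resulting measure of hardness must be maximized over all configurations of $p$ roots without losing even a polynomial factor.

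We perturb only the stable factor of the characteristic polynomial. This reduces the problem to comparing the polynomial with its stable reflection. Without a constraint on $m$, the exponent $4G/\pi$ in this comparison comes from Boyd's inequality for norms of factors [10]; see [11] for the related Kneser–Borwein inequality. We obtain the sharp order for every $m$, using balayage and Gegenbauer polynomials in the spirit of the theory of incomplete polynomials [12].

Section II states the problem, and Section III describes the inputs and the estimator. The main theorem is in Section IV, and Section V derives it from three lemmas. Section VI gives examples. The lemmas are proved in the appendices.

*Notation and Terminology.* The norm $\|\cdot\|$ is the Euclidean norm of a vector or of the coefficients of a polynomial, and the operator norm of a matrix. A polynomial $b$ of degree less than $p$ is identified with $(b_0,\dots,b_{p-1})^\top$. A root is *unstable* if its real part is positive, and roots are counted with multiplicity. We put $\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(\phi)\,d\phi$, so that $\|b\|^2=\langle|b(e^{i\phi})|^2\rangle$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

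## II. Problem Formulation

Let $p\ge2$, and let $a(s)=s^p+a_{p-1}s^{p-1}+\dots+a_0$ be an unknown real polynomial. We consider the equation $a(d/dt)x=U+d\mathbb W/dt$, where $\mathbb W$ is a standard Wiener process. The observed state $X=(x,x',\dots,x^{(p-1)})^\top$ satisfies
$$dX_t=(A_aX_t+e_pU_t)\,dt+e_p\,d\mathbb W_t. \tag{1}$$
Here $e_p$ is the last coordinate vector. The companion matrix $A_a$ has ones on its superdiagonal and last row $-\theta^\top$, where $\theta=(a_0,\dots,a_{p-1})^\top$. This is the model of [1] with input and noise matrices both equal to $e_p$. Inspecting the rows of $A_a$ gives
$$\|a\|/\sqrt2\le\|A_a\|\le\|a\|,\qquad \|A_a-A_{a'}\|=\|a-a'\|. \tag{2}$$

Let $\mathcal A_{p,m}$ be the set of such polynomials with at most $m$ unstable roots. We impose no bound on the coefficients, no stability margin and no separation of the roots. Since the class is unbounded, we measure the relative error $\|\widehat A-A_a\|/\|A_a\|$.

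## III. Design of Exogenous Input and Estimator

### A. Exogenous Input

The lower bound covers inputs of the form
$$U_t\,dt=u_t\,dt+\kappa\,d\mathbb U_t,$$
where $\kappa\ge0$ and $\mathbb U$ is an observed Wiener process independent of $\mathbb W$. The choice $u=0$ is the design of [1].

**Assumption 1.** The term $u$ is a non-anticipating function of $X$, $\mathbb U$ and an independent random seed. For each system in the class, the closed loop has a solution that is unique in law, and $\mathbb E\int_0^Tu_t^2\,dt\le\mathcal E$.

We write $\mathbb P_a$ for the law of the observations, and put
$$\mathcal N=1+\mathcal E+(1+\kappa^2)T.$$

### B. Estimator

For the upper bound, take $u=0$ and $\kappa>0$. Let $Y=e_p^\top X$ and $V_T=\int_0^TX_tX_t^\top dt$. Let $\widehat A_T$ be the companion matrix of
$$\widehat\theta_T=-V_T^{-1}\int_0^TX_t\big(dY_t-(\kappa+\kappa^{-1})\,d\mathbb U_t\big), \tag{3}$$
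with $\widehat\theta_T=0$ if $V_T$ is singular. The least-squares estimator of [1] has $\kappa$ in place of $\kappa+\kappa^{-1}$. The change amounts to regressing the input on the output. We claim no novelty for this device, and use it only to show that the lower bound is tight.

## IV. Main Results

For $0\le\gamma\le1$, let $\Delta_\gamma=\sqrt{\sin^2\phi+\gamma^2\cos^2\phi}$. For $0\le\mu\le1/2$, define
$$\Psi(\mu)=\Big\langle\log\frac2{1+\Delta_\gamma}-\gamma\log\frac{1+\gamma}{\gamma+\Delta_\gamma}\Big\rangle,\qquad\gamma=1-2\mu .$$
For $0\le m\le p/2$, set
$$K(p,m)=4^m\binom pm e^{-p\Psi(m/p)}.$$
For larger $m$, set $K(p,m)=K(p,\lfloor p/2\rfloor)$.

**Theorem 1.** *Let $p\ge2$ and $0\le m\le p$.*

*(i) Let $X_0=0$ and $T>0$. For every input satisfying Assumption 1 and every estimator $\widehat A$, there is $a\in\mathcal A_{p,m}$ such that, with probability at least $2/5$,*
$$\frac{\|\widehat A-A_a\|^2}{\|A_a\|^2}\gtrsim\min\Big\{1,\ \frac{K(p,m)}{1+\mathcal E+(1+\kappa^2)T}\Big\}.$$

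*(ii) Let $u=0$, $\kappa>0$, $0<\delta<1$ and $T\ge256p^2\log(4p/\delta)$. For every $a\in\mathcal A_{p,m}$ and $X_0\in\mathbb R^p$, with probability at least $1-\delta$,*
$$\frac{\|\widehat A_T-A_a\|^2}{\|A_a\|^2}\lesssim\frac{K(p,m)\log(2/\delta)}{T\kappa^2}.$$

For $\kappa\ge1$ and $\mathcal E\lesssim T\kappa^2$, the two rates agree. So feedback of comparable energy improves on white noise by at most a constant factor.

Appendix B shows that $\Psi$ is Lipschitz, that $0\le\Psi(\mu)\le4\mu^2$, and that $\Psi(1/2)=\log4-4G/\pi$. This gives the following orders.

| Number of unstable modes | Order of $K(p,m)$ |
|---|---|
| $m=0$ | $1$ |
| $m\le\sqrt p$ | $(4p)^m/m!$ |
| $m\ge\lfloor p/2\rfloor$ | $e^{4Gp/\pi}/\sqrt p$, where $e^{4G/\pi}=3.2099\ldots$ |

**Remark 1.** The exponential lower bound does not depend on measuring relative error. For large even $p$, the proof uses $a(s)=s^p+(-1)^{p/2}$. Then $A_a$ is orthogonal with simple eigenvalues, and its controllability matrix is a permutation matrix. The competing system has norm below $3$ and the same unstable roots. Hence a small constant *absolute* error requires $\mathcal N\gtrsim e^{4Gp/\pi}/\sqrt p$, even if all unstable roots are disclosed in advance.

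## V. Proof of the Theorem and Auxiliary Lemmas

Let $a^\#$ be the monic polynomial obtained from $a$ by replacing each unstable root $\lambda$ with $-\bar\lambda$. Define
$$\chi(a)=\frac{\|a^\#\|^2}{\|a\|^2}.$$
The first two lemmas show that $\chi(a)$ governs the difficulty of an individual system. The first constructs a distant system that is hard to distinguish from $a$.

**Lemma 1.** *Suppose that $\chi(a)\ge4$ or $a(-1)=0$, and let $X_0=0$. There is a real monic $a'$ of degree $p$, with the same roots as $a$ in the closed right half-plane, such that*
$$\min\Big\{1,\frac1{32}\sqrt{\chi(a)/\mathcal N}\Big\}\le\frac{\|a'-a\|}{\|a\|}\le1,$$
*and $\mathrm{KL}(\mathbb P_a\,\|\,\mathbb P_{a'})\le1/16$ for every input satisfying Assumption 1.*

The second bounds the sample covariance matrix without any condition on the roots.

**Lemma 2.** *Under the conditions of Theorem 1(ii), with probability at least $1-\delta/2$, the matrix $V_T$ is invertible and*
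$$\operatorname{tr}V_T^{-1}\le\frac{47\,\|a^\#\|^2}{(1+\kappa^2)T}.$$

The third solves the extremal problem.

**Lemma 3.** *For all $p\ge2$ and $0\le m\le p$, we have $\sup_{a\in\mathcal A_{p,m}}\chi(a)\asymp K(p,m)$.*

### A. Proof of Theorem 1

For (i), Lemma 3 gives $a\in\mathcal A_{p,m}$ with $\chi(a)\gtrsim K(p,m)$. If $\chi(a)<4$, then $K(p,m)\lesssim1$, and we replace $a$ by $(s+1)^p$, for which $\chi=1$. In both cases Lemma 1 supplies $a'\in\mathcal A_{p,m}$.

By Pinsker's inequality, the total variation distance between $\mathbb P_a$ and $\mathbb P_{a'}$ is less than $1/5$. By (2), no matrix lies at distance less than $\|a-a'\|/2$ from both $A_a$ and $A_{a'}$. So under one of the two laws, the error is at least $\|a-a'\|/2$ with probability at least $2/5$. Both matrices have norm at most $2\|a\|$, and (i) follows.

For (ii), put $\nu=\sqrt{1+\kappa^2}$ and
$$Z=(\kappa\mathbb U+\mathbb W)/\nu,\qquad Z'=(\kappa\mathbb W-\mathbb U)/\nu. \tag{4}$$
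These are independent Wiener processes, and $X$ is a function of $Z$. Substituting (1) in (3) gives
$$\widehat\theta_T-\theta=-\frac\nu\kappa V_T^{-1}\int_0^TX_t\,dZ'_t .$$
Given $Z$, this vector is centered Gaussian with covariance $(\nu/\kappa)^2V_T^{-1}$. Gaussian concentration and Lemma 2 imply that, with probability at least $1-\delta$,
$$\|\widehat\theta_T-\theta\|^2\le47\Big(1+\sqrt{2\log(2/\delta)}\Big)^2\frac{\|a^\#\|^2}{T\kappa^2}.$$
Now (2) and Lemma 3 give (ii). ∎

## VI. Numerical Illustrations

The quantity $\chi$ can be evaluated without simulation. For even $p$, the polynomial $(s^2+1)^{p/2-1}(s^2-1)$ has one unstable root, and
$$\chi=\frac{\langle\cos^{p-2}\phi\,(1+\cos\phi)^2\rangle}{\langle\cos^{p-2}\phi\,\sin^2\phi\rangle}=2p-1.$$
Moving that one root from $1$ to $-1$ reduces $\chi$ to $1$.

For $a(s)=s^p+(-1)^{p/2}$, the reflection $a^\#$ is the square of a Butterworth polynomial. The rounded values are as follows.

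| $p$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| $\chi(a)$ | 3 | 17 | 131 | 1120 |
| $K(p,p/2)$ | 5.2 | 40 | 342 | 3082 |

If *all* roots are unstable, then $\chi=1$ again. The cost arises from the coexistence of stable and unstable modes.

## VII. Conclusion and Future Work

For scalar higher-order equations, the effect of instability on the minimax identification error is the factor $K(p,m)$. No extension of [1] to controllable systems can keep a polynomial dependence on dimension, unless its measure of excitability absorbs this factor.

Our bounds concern recovery of the open-loop matrix, and do not imply that stabilization is equally hard. We have not shown that the burn-in time is optimal, or that ordinary least squares attains the rate. The analogue of $K$ for vector equations with several inputs also remains open.

## VIII. Appendices

### A. Organization of the Appendices

Appendix B collects preliminary facts. Appendices C and D prove Lemmas 1 and 2. Appendices E and F prove the lower and upper bounds of Lemma 3.

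### B. Complementary Notation and Definitions

**1) The function $\Psi$.** With $\gamma=1-2\mu$,
$$\Psi(\mu)=\Big\langle\int_{\Delta_\gamma}^1\Big(\frac1{1+v}-\frac\gamma{\gamma+v}\Big)dv\Big\rangle .$$
The integrand lies in $[0,1-\gamma]$ and $\Delta_\gamma\ge\gamma$, so $0\le\Psi\le4\mu^2$. The $\gamma$-derivative of the integrand is at most $1/v$ in modulus. Moreover $|\partial_\gamma\Delta_\gamma|\le1$ and $\Delta_\gamma\ge|\sin\phi|$. Hence $|\Psi'|\le2(1+\log2)\le4$. For real $p\ge2m$, the function $L(p,m)=p\Psi(m/p)$ therefore satisfies
$$|\partial_pL|\le3. \tag{5}$$

Let $\psi(\gamma)=\langle\log\frac2{1+\Delta_\gamma}\rangle$, which is nonnegative and decreasing. The classical integral $\int_0^{\pi/2}\log(1+\sin\phi)\,d\phi=2G-\frac\pi2\log2$ gives $\Psi(1/2)=\psi(0)=\log4-4G/\pi$. For $M\ge0$, we claim that
$$L(2M+2m,m)=2\int_0^m\psi\Big(\frac M{M+t}\Big)dt. \tag{6}$$
This is clear for $M=0$. Otherwise, with $\gamma=M/(M+t)$,
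$$L(2M+2t,t)=2(M+t)\psi(\gamma)+2M\Big\langle\log\frac{\gamma+\Delta_\gamma}{1+\gamma}\Big\rangle .$$
On differentiating in $t$, the terms containing $d\gamma/dt$ cancel, because
$$\partial_\gamma\log(1+\Delta_\gamma)=\frac{\gamma(1-\Delta_\gamma)}{(1-\gamma^2)\Delta_\gamma}=\gamma\,\partial_\gamma\log\frac{\gamma+\Delta_\gamma}{1+\gamma}.$$
This proves (6).

**2) Reflection.** Write $z^*=|\Re z|+i\Im z$. If $y$ is a standard Cauchy variable, the Poisson formula for a half-plane gives
$$\mathbb E\log|z-iy|=\log|1+z^*|. \tag{7}$$

For each nonzero root $\lambda_j$ of $a$, let $z_j=(\lambda_j+\lambda_j^{-1})/2$. The real parts of $z_j$ and $\lambda_j$ have the same sign. With $x=\cos\phi$ and $\ell=\prod_j2|\lambda_j|$,
$$P(x):=|a(e^{i\phi})|^2=\ell\prod_j|x-z_j|,\qquad P^\#(x):=|a^\#(e^{i\phi})|^2=\ell\prod_j|x+z_j^*|. \tag{8}$$
For $0\le t\le1$, the function $P^\#(t)$ is nondecreasing, $P^\#(-t)\le P^\#(t)$, and $P^\#(t)\ge t^pP^\#(1)$. The last inequality gives, for $p=2n$,
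$$\|a^\#\|^2\ge\tfrac12\,a^\#(1)^2\,4^{-n}\binom{2n}n. \tag{9}$$

**3) Reduction of Lemma 3.** The polynomials $a(s)$ and $(-1)^pa(-s)$ have the same $\chi$, and one of them has at most $p/2$ unstable roots. For $m=0$ we have $\chi=K=1$. So it suffices to prove Lemma 3 for $1\le m\le p/2$.

### C. Proof of Lemma 1

Factor $a=fg$ into monic polynomials, where $g$ contains exactly the roots with negative real part. Put $\tau=g(-1)/g(1)$, so that $|\tau|\le1$. Define
$$b(s)=\frac{g(-s)-\tau g(s)}{1-s},\qquad \eta=fb.$$
The numerator vanishes at $s=1$, so $b$ is a polynomial of degree less than $\deg g$. Since $f(s)g(-s)=\pm a^\#(-s)$,
$$2\|\eta\|\ge\|(1-s)\eta\|\ge\|a^\#\|-|\tau|\,\|a\|\ge\tfrac12\|a^\#\|.$$
The last step uses $\chi(a)\ge4$ or $\tau=0$. Since $|g(-i\omega)|=|g(i\omega)|$, we also have
$$\Big|\frac{b(i\omega)}{g(i\omega)}\Big|\le\frac2{\sqrt{1+\omega^2}}. \tag{10}$$

Let $\epsilon=\min\{1/(8\sqrt{\mathcal N}),\ \|a\|/\|\eta\|\}$ and $a'=a+\epsilon\eta=f\,(g+\epsilon b)$. The stated bounds on $\|a'-a\|$ follow. By (10), none of the monic polynomials $g+tb$, $0\le t\le\epsilon$, vanishes on the imaginary axis. So all roots of $g+\epsilon b$ remain in the open left half-plane.

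The function $k(t)=\eta^\top e^{A_at}e_p$ has Laplace transform $\eta/a=b/g$, in which the unstable and marginal modes have cancelled. By (10), $\int_0^\infty k^2\le2$, and convolution with $k$ has norm at most $2$ on $L^2$. Under $\mathbb P_a$,
$$\eta^\top X_t=\int_0^tk(t-v)u_v\,dv+\int_0^tk(t-v)(\kappa\,d\mathbb U_v+d\mathbb W_v).$$
Bound the first term path by path, which is valid for any feedback, and the second by Itô's isometry. This gives
$$\mathbb E_a\int_0^T(\eta^\top X_t)^2dt\le8\mathcal E+4(1+\kappa^2)T\le8\mathcal N.$$
By Girsanov's theorem, $\mathrm{KL}(\mathbb P_a\|\mathbb P_{a'})$ is $\epsilon^2/2$ times this expectation. It is therefore at most $1/16$. ∎

### D. Proof of Lemma 2

Put $h(s)=a^\#(s+1/p)=\prod_j(s+\alpha_j)$. Then $\Re\alpha_j\ge1/p$ and $|h(i\omega)|\ge|a(i\omega)|$. Differentiation has norm $p$ on polynomials of degree at most $p$, so Taylor's formula gives $\|h\|\le e\|a^\#\|$. Define a positive definite matrix $\Gamma$ by
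$$\|b\|_\Gamma^2=b^\top\Gamma b=\frac1{2\pi}\int_{\mathbb R}\Big|\frac{b(i\omega)}{h(i\omega)}\Big|^2d\omega .$$
Let $\omega_n=(2n+1)\pi/T$.

**Proposition 1.** *For $T\ge200p^2$ and $b\in\mathbb R^p$:*

*(a) $\operatorname{tr}\Gamma^{-1}\le\frac\pi2\|h\|^2$;*

*(b) $|(b/h)(i\omega)|^2\le2p^2\|b\|_\Gamma^2$ for all real $\omega$;*

*(c) $\sum_{n\ge0}|(b/h)(i\omega_n)|^2\ge\frac38T\|b\|_\Gamma^2$.*

*Proof.* The Takenaka–Malmquist functions
$$\varphi_j(s)=\frac{\sqrt{2\Re\alpha_j}}{s+\alpha_j}\prod_{l<j}\frac{s-\bar\alpha_l}{s+\alpha_l}$$
form an orthonormal basis of $\{b/h:b\in\mathbb C^p\}$. Since $|\varphi_j(i\omega)|^2\le2p$, part (b) follows from the Cauchy–Schwarz inequality.

For (a), write $|h(e^{i\phi})|^2=Q(x)$ with $x=\cos\phi$. The polynomial $Q$ has nonnegative coefficients. Indeed, the real factors $s+\alpha$ and $s^2+\alpha s+\beta$ of $h$ have $\alpha,\beta>0$, and they contribute
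$$1+\alpha^2+2\alpha x\qquad\text{and}\qquad4\beta x^2+2\alpha(1+\beta)x+\alpha^2+(1-\beta)^2.$$
Let $Q_o$ and $Q_e$ be the odd and even parts of $Q$. Telescoping gives
$$\sum_j|h(s)\varphi_j(s)|^2=\frac{|h(s)|^2-|h(-s)|^2}{2\Re s}.$$
Hence $\operatorname{tr}\Gamma^{-1}=\sum_j\|h\varphi_j\|^2=\langle Q_o(x)/x\rangle$. The function $Q_o(x)/x$ is nondecreasing in $|x|$. Also $|Q_o|\le Q_e$ on $[-1,1]$, since $Q\ge0$ there. Chebyshev's association inequality now gives
$$\langle Q_o(x)/x\rangle\,\langle|x|\rangle\le\langle|Q_o|\rangle\le\langle Q_e\rangle=\|h\|^2 .$$
As $\langle|x|\rangle=2/\pi$, this is (a).

For (c), let $k$ and $\check k$ have Laplace transforms $b(s)/h(s)$ and $b(-s)/h(s)$. By Parseval's identity,
$$\int_0^\infty t\,(k^2+\check k^2)\,dt=\frac1{2\pi}\int_{\mathbb R}\Big|\frac bh(i\omega)\Big|^2\,2\Re\frac{h'}{h}(i\omega)\,d\omega\le2p^2\|b\|_\Gamma^2 .$$
Here the terms containing $b'$ cancel because $b$ is real. Thus $\int_T^\infty k^2\le\frac1{100}\int_0^\infty k^2$. This holds for every real solution of $h(d/dt)k=0$, and so for all shifts of $k$. Iterating gives $\int_{jT}^\infty k^2\le100^{-j}\|b\|_\Gamma^2$. Parseval's identity on $[0,T]$ then yields
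$$\sum_{n\ge0}\Big|\frac bh(i\omega_n)\Big|^2=\frac T2\int_0^T\Big(\sum_{j\ge0}(-1)^jk(t+jT)\Big)^2dt\ge\frac T2\Big(\sqrt{0.99}-\frac19\Big)^2\|b\|_\Gamma^2,$$
which implies (c). ∎

We now prove the lemma. With $Z$ and $\nu$ as in (4), put
$$\zeta_n=T^{-1/2}\int_0^Te^{-i\omega_nt}dZ_t,\qquad \widetilde X_n=T^{-1/2}\int_0^Te^{-i\omega_nt}X_t\,dt.$$
The $\zeta_n$, $n\ge0$, are independent standard complex Gaussians. Integration by parts gives
$$(i\omega_nI-A_a)\widetilde X_n=\nu e_p\zeta_n+T^{-1/2}(X_0+X_T).$$
Multiply by $b^\top\operatorname{adj}(i\omega_nI-A_a)$, and use $\operatorname{adj}(sI-A_a)e_p=(1,s,\dots,s^{p-1})^\top$. We obtain
$$a(i\omega_n)\,b^\top\widetilde X_n=\nu\big(b(i\omega_n)\zeta_n+r_b(i\omega_n)\big).$$
Here $r_b$ is a random real polynomial of degree less than $p$ that does not depend on $n$. It is the transient term of frequency-domain identification [13].

Define real quadratic forms on $\mathbb R^{2p}$ by
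$$M_n(b,r)=\mathbf 1_{\{|\zeta_n|^2\le3\}}\frac{|b(i\omega_n)\zeta_n+r(i\omega_n)|^2}{|h(i\omega_n)|^2}.$$
Since $|a|\le|h|$ on the imaginary axis,
$$b^\top V_Tb=2\sum_{n\ge0}|b^\top\widetilde X_n|^2\ge2\nu^2\sum_{n\ge0}M_n(b,r_b). \tag{11}$$

Equip $\mathbb R^{2p}$ with the squared norm $\|b\|_\Gamma^2+\|r\|_\Gamma^2$. By (b), each $M_n$ has norm at most $8p^2$. The cross term of $M_n$ has mean zero, and
$$\mathbb P(|\zeta_n|^2\le3)\ge\mathbb E\big[|\zeta_n|^2;\,|\zeta_n|^2\le3\big]=1-4e^{-3}\ge4/5 .$$
So (c) gives $\sum_n\mathbb EM_n\succeq0.3\,T\,I$, and a finite partial sum is at least $TI/4$.

The matrix Chernoff bound [14] states the following. If independent positive semidefinite matrices of size $d$ have norm at most $R$, and their expected sum is at least $\sigma I$, then their sum is at least $\sigma I/2$ except with probability $de^{-\sigma/(8R)}$. Hence $\sum_nM_n\succeq TI/8$ except with probability $2p\,e^{-T/(256p^2)}\le\delta/2$.

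On this event the bound holds for all $(b,r)$, including the random pairs $(b,r_b)$. By (11), $V_T\succeq\nu^2T\,\Gamma/4$. Part (a) gives $\operatorname{tr}V_T^{-1}\le2\pi e^2\|a^\#\|^2/(\nu^2T)$, and $2\pi e^2<47$. ∎

### E. Proof of Lemma 3: The Hard Systems

Multiplying a polynomial by $s$ does not change $\chi$. For odd $p$, inequality (5) gives $K(p,m)\le2e^3K(p-1,m)$. So we may assume $p=2n$. Put $N=n-m$.

**1) The case $N=0$.** Take $a(s)=s^p+(-1)^m$. Its roots occur in pairs $\pm\lambda$, so $a\in\mathcal A_{p,m}$. Applying (7) to each root,
$$\log a^\#(1)=\mathbb E\log(1+y^p)\ge\frac{2p}\pi\int_1^\infty\frac{\log y}{1+y^2}\,dy=\frac{2Gp}\pi .$$
Since $\|a\|^2=2$, inequality (9) gives $\chi(a)\gtrsim e^{4Gp/\pi}/\sqrt p\asymp K(p,m)$.

**2) The case $N\ge1$.** Let $C_j$ be the monic Gegenbauer polynomials for the weight $(1-v^2)^{N-1/2}$ on $[-1,1]$. They satisfy [15, §4.7]
$$C_{j+1}=vC_j-\beta_jC_{j-1},\qquad4\beta_j=\frac{j(j+2N-1)}{(j+N)(j+N-1)}.$$
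For the normalized weight, $C_m$ has squared norm $\beta_1\cdots\beta_m$. Its zeros $v_1,\dots,v_m$ lie in $(-1,1)$ and are symmetric about zero. Define the real polynomial
$$a(s)=(s^2+1)^N\prod_{j=1}^m(s^2-2iv_js-1).$$
Its roots are $\pm i$ and $iv_j\pm\sqrt{1-v_j^2}$, so exactly $m$ are unstable. Since $|a(e^{i\phi})|^2=4^n\cos^{2N}\phi\;C_m(\sin\phi)^2$,
$$\|a\|^2=\binom{2N}N\prod_{j=1}^m4\beta_j=\frac p{p-m}\cdot\frac{\binom pn}{\binom pm}\le\frac{2\binom pn}{\binom pm}. \tag{12}$$

Next we bound $a^\#(1)$ from below. Put $D_j(x)=x^jC_j(1/x)$. The identity $\langle\log(1-v\cos\phi)\rangle=\log\frac{1+\sqrt{1-v^2}}2$ gives
$$a^\#(1)=2^N\prod_{j=1}^m2\Big(1+\sqrt{1-v_j^2}\Big)=2^{n+m}\exp\langle\log D_m(\cos\phi)\rangle. \tag{13}$$
At $x=\cos\phi$, we have $D_0=D_1=1$ and $D_{j+1}=D_j-\beta_jx^2D_{j-1}$.

For $j\ge1$, let $\gamma_j=(N-1)/(N-1+j)$ and $R_j=(1+\Delta_{\gamma_j})/2$. The sequence $R_j$ is nonincreasing and at most $1$. Moreover,
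$$4\beta_j=1-\frac{N(N-1)}{(N+j)(N+j-1)}\le1-\gamma_j^2,$$
so $\beta_jx^2\le R_j(1-R_j)$. Therefore $D_j/D_{j-1}\ge R_j$ implies $D_{j+1}/D_j\ge R_j\ge R_{j+1}$. By induction, $D_m\ge R_1\cdots R_{m-1}$.

The monotonicity of $\psi$, followed by (6) and (5), now gives
$$-2\langle\log D_m\rangle\le2\sum_{j=1}^{m-1}\psi(\gamma_j)\le L(p-2,m)\le L(p,m)+6 .$$
Combining this with (9), (12) and (13) yields $\chi(a)\ge\frac14e^{-6}K(p,m)$. ∎

### F. Proof of Lemma 3: The Upper Bound

Fix $\mu=m/p\in(0,1/2]$ and $\gamma=1-2\mu$. Let $\Sigma=[-1,-\gamma]\cup[\gamma,1]$. The next proposition assigns one price to the unstable roots and another to the remaining roots.

**Proposition 2.** *There are constants $c_+\ge c_0\ge\mu$ and a probability measure $\rho$ on $\Sigma$ with the following properties.*

*(a) The density $\varrho$ of $\rho$ is at most $\bar\varrho(x)=\frac2\pi\big((1-|x|)(|x|-\gamma)\big)^{-1/2}$.*

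*(b) The function $F(z)=\log|1+z^*|-\int\log|z-x|\,d\rho(x)$ satisfies*
$$F(z)\le c_+\quad(\Re z>0),\qquad F(z)\le c_0\min\Big\{1,\ 2\Re\frac1{1+z^*}\Big\}\quad(\Re z\le0).$$

*(c) The number $\Lambda=mc_++(p-m)c_0$ satisfies $e^\Lambda\le\sqrt{8m}\,K(p,m)$.*

*Proof.* We first construct a symmetric measure and then tilt it.

*Step 1: the symmetric measure.* Let $\mathcal G$ be the Green function of the complement of $[\gamma^2,1]$ in the Riemann sphere. The harmonic measure $\sigma_y$ of this interval, seen from $-y^2$, satisfies [12, §II.4]
$$d\sigma_y(w)=\frac{\sqrt{(1+y^2)(\gamma^2+y^2)}}{\pi(w+y^2)\sqrt{(1-w)(w-\gamma^2)}}\,dw$$
and
$$\int\log|v-w|\,d\sigma_y(w)=\log|v+y^2|+\mathcal G(v,-y^2)-\mathcal G(\infty,-y^2).$$
Draw a standard Cauchy variable $y$, and then draw $w$ from $\sigma_y$. Let $\rho_0$ be the law of $\pm\sqrt w$ with a fair sign.

For $x\in(\gamma,1)$, the Cauchy–Schwarz inequality gives
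$$\mathbb E\frac{\sqrt{(1+y^2)(\gamma^2+y^2)}}{x^2+y^2}\le\int_{\mathbb R}\frac{dy}{\pi\sqrt{(1+y^2)(x^2+y^2)}}\le x^{-1/2}.$$
So the density of $\rho_0$ at $\pm x$ is at most
$$\frac{\sqrt x}{\pi\sqrt{(1-x^2)(x^2-\gamma^2)}}\le\frac{\bar\varrho(x)}2. \tag{14}$$

Define $F_0$ like $F$, with $\rho_0$ in place of $\rho$. It is continuous by (14), vanishes at infinity, and is harmonic off $\Sigma\cup i\mathbb R$. By (7),
$$F_0(z)=\tfrac12\,\mathbb E\big[\mathcal G(\infty,-y^2)-\mathcal G(z^2,-y^2)\big].$$
Thus $F_0$ equals a constant $c_1$ on $\Sigma$, and $c_0:=F_0(0)\le c_1$. For real $t$, concavity of the logarithm gives
$$F_0(it)=-\frac12\int\log\frac{x^2+t^2}{1+t^2}\,d\rho_0(x)\le\frac{c_0}{1+t^2}. \tag{15}$$

*Step 2: the constants.* Write $y=\tan\phi$ with $\phi$ uniform. The map $v\mapsto\sqrt{(\gamma^2-v)/(1-v)}$ takes the complement of $[\gamma^2,1]$ onto the right half-plane. It sends $\infty,0,-y^2$ to $1,\gamma,\Delta_\gamma$. Hence
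$$\mathcal G(\infty,-y^2)=\log\frac{1+\Delta_\gamma}{1-\Delta_\gamma},\qquad \mathcal G(0,-y^2)=\log\frac{\Delta_\gamma+\gamma}{\Delta_\gamma-\gamma}.$$
We have $1-\Delta_\gamma^2=(1-\gamma^2)\cos^2\phi$ and $\Delta_\gamma^2-\gamma^2=(1-\gamma^2)\sin^2\phi$. Since $\langle\log|\cos\phi|\rangle=\langle\log|\sin\phi|\rangle=-\log2$, it follows that
$$c_1=\Big\langle\log\frac{2(1+\Delta_\gamma)}{\sqrt{1-\gamma^2}}\Big\rangle,\qquad c_0=\Big\langle\log\frac{1+\Delta_\gamma}{\gamma+\Delta_\gamma}\Big\rangle\ge\log\frac2{1+\gamma}\ge\mu .$$
Put $c_+=2c_1-c_0$. Substituting $1-\gamma^2=4\mu(1-\mu)$ gives
$$\Lambda/p=(1-\gamma)c_1+\gamma c_0=H(\mu)+\mu\log4-\Psi(\mu),$$
where $H(\mu)=-\mu\log\mu-(1-\mu)\log(1-\mu)$. The standard estimate $e^{pH(m/p)}\le\sqrt{8m}\binom pm$ proves (c).

*Step 3: the tilt.* If $\gamma=0$, then $c_+=c_1=c_0$, and we take $\rho=\rho_0$ and $F=F_0$.

If $\gamma>0$, let $J$ be the function that is continuous on the sphere, harmonic off $\Sigma$, and equal to $\operatorname{sign}x$ on $\Sigma$. By symmetry, $J$ vanishes on the imaginary axis and at infinity. Put $F=F_0+(c_1-c_0)J$.

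In both cases, $F=c_+$ on $[\gamma,1]$, $F=c_0$ on $[-1,-\gamma]$, and $F$ obeys the bound (15). The maximum principle in the two slit half-planes gives $F\le c_+$ on the right and $F\le c_0$ on the left. The harmonic function $2c_0\Re\frac1{1-z}$ also dominates $F$ on the boundary of the left slit half-plane, and hence inside it. These are the inequalities in (b).

It remains to produce $\rho$ when $\gamma>0$. The continuous function $q(z)=\log|1+z^*|-F(z)$ is harmonic off $\Sigma$. At each point of $\Sigma$, the function $F$ has a local maximum and $\log|1+z^*|$ is harmonic. So $q$ satisfies the sub-mean inequality there, and is subharmonic on $\mathbb C$.

Since $q(z)-\log|z|\to0$ at infinity, the Riesz representation gives $q(z)=\int\log|z-x|\,d\rho(x)$ for a probability measure $\rho$ on $\Sigma$. As $J$ is odd, $\rho$ and its mirror image sum to $2\rho_0$. Thus $\rho\le2\rho_0$, and (14) gives (a). ∎

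We now finish the proof of Lemma 3. Let $a\in\mathcal A_{p,m}$ and $1/2\le t\le1$. By (8),
$$\log P^\#(t)=\int\log P(tx)\,d\rho(x)+S(t),\qquad S(t)=\sum_jF(z_j/t).$$
By (b), $S(t)\le\Lambda$. Jensen's inequality gives
$$\int\log P(tx)\,d\rho\le\log\Big(\frac1{1-\gamma}\int_\Sigma P(tx)\,dx\Big)+\int\log\big((1-\gamma)\varrho\big)\,d\rho .$$
Since $(1-\gamma)\bar\varrho\ge1$, the last term is at most $\int_\Sigma\bar\varrho\log((1-\gamma)\bar\varrho)\,dx$. An affine change of variable shows that this is an absolute constant. Therefore
$$P^\#(t)\lesssim\frac{e^{S(t)}}{1-\gamma}\int_\Sigma P(tx)\,dx. \tag{16}$$
We distinguish two cases according to the size of $d=\sum_j\Re\frac1{1+z_j^*}$.

**1) The case $d\ge p/16$.** For $0\le t\le1$,
$$\frac{|t+z^*|^2}{|1+z^*|^2}\le1-(1-t)\,\Re\frac1{1+z^*}.$$
So $P^\#(t)\le P^\#(1)e^{-(1-t)p/32}$, and
$$\|a^\#\|^2\le\frac2\pi\int_0^1\frac{P^\#(t)}{\sqrt{1-t}}\,dt\lesssim\frac{P^\#(1)}{\sqrt p}.$$
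Also, $\int_\Sigma P\,dx\le\pi\sqrt{1-\gamma^2}\,\|a\|^2$ and $\sqrt{1-\gamma^2}/(1-\gamma)\le\sqrt{p/m}$. Using (16) at $t=1$, we get $\chi(a)\lesssim e^\Lambda/\sqrt m$.

**2) The case $d<p/16$.** Since $|t+z^*|\ge t|1+z^*|$, we have $\Re\frac1{1+z^*/t}\le\frac1t\Re\frac1{1+z^*}$. For $1/2\le t\le1$, property (b) therefore gives
$$S(t)\le mc_++4c_0d\le\Lambda-c_0p/4\le\Lambda-m/4 .$$
Use the monotonicity of $P^\#$, then (16), and then the substitution $w=tx$. This gives
$$\|a^\#\|^2\le\frac3\pi\int_{1/2}^1\frac{P^\#(t)}{\sqrt{1-t}}\,dt\lesssim e^{\Lambda-m/4}\int_{-1}^1P(w)\,\Omega(|w|)\,dw,$$
where
$$\Omega(w)=\frac1{1-\gamma}\int_{[\gamma,1]\cap[w,2w]}\frac{dx}{\sqrt{x(x-w)}} .$$
If $\gamma\le1/2$, then $\Omega\le4$. If $\gamma>1/2$, then
$$\Omega(w)\le\frac{2\sqrt2}{1-\gamma}\Big(\sqrt{1-w}-\sqrt{(\gamma-w)_+}\Big)\le\frac{2\sqrt2}{\sqrt{1-w}} .$$
Either way, $\Omega(|w|)\lesssim(1-w^2)^{-1/2}$. Hence $\chi(a)\lesssim e^{\Lambda-m/4}\lesssim e^\Lambda/\sqrt m$.

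In both cases, Proposition 2(c) gives $\chi(a)\lesssim K(p,m)$. ∎
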